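\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title[A short proof of the dynamic programming principle]{A short proof of Rokhlin's dynamic programming principle for diffusions controlled in a cylinder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short self-contained proof of Rokhlin's dynamic programming principle for a diffusion controlled until it leaves $[0,T)\times G$, where $T$ is finite and $G$ is open. As in his theorem, the coefficients are Borel and satisfy Lipschitz and linear growth conditions in the state variable, and the running reward is Borel, nonnegative and lower semicontinuous in that variable. We write the value function as a supremum over a single sequence of controls, each of which ignores the noise before a fixed time. The harder half of the principle then follows by switching to the best of the first $m$ controls and letting $m\to\infty$. The only probabilistic tools are basic It\^o calculus and the strong Markov property of Brownian motion.
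\end{abstract}

\maketitle

\section{Main result}

The dynamic programming principle says that a control problem can be cut at a stopping time, with the value function taking the place of the remaining reward. In an exit time problem with degenerate noise the value function may be discontinuous, so proofs based on its continuity do not apply. Rokhlin \cite{Rok13} established the principle for such problems when the horizon is finite and the running reward is nonnegative. This note gives a simpler proof of his theorem under the same assumptions, which we now recall.

Fix $T\in(0,\infty)$. Let $\Omega=C([0,T];\mathbb R^d)$ carry the supremum norm $\|\cdot\|$, the completed Wiener measure $\mathsf P$ and the coordinate process $W$. For $t\in[0,T]$ let $\mathbb F^t=(\mathscr F^t_s)_{0\le s\le T}$, where $\mathscr F^t_s$ is generated by the null sets and by $W_u-W_t$, $t\le u\le s\vee t$. Thus $\mathbb F=(\mathscr F_s):=\mathbb F^0$ is the augmented Brownian filtration.

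The control space $U$ is a separable metric space, given as the union of an increasing sequence of subsets $U(n)$. The class $\mathscr A^t$ consists of the $\mathbb F^t$-progressively measurable processes whose values lie in a single $U(n)$. Elements of $\mathscr A:=\mathscr A^0$ are called controls. Let $b$, $\sigma$, $f$ be Borel functions on $[0,T]\times\mathbb R^d\times U$. We assume that $f\ge0$, that each $f(s,\cdot,u)$ is lower semicontinuous, and that the vector $b$ and the $d\times d$ matrix $\sigma$ satisfy
\begin{align*}
|b(s,x,u)-b(s,y,u)|+|\sigma(s,x,u)-\sigma(s,y,u)|&\le K_n|x-y|,\\
|b(s,x,u)|+|\sigma(s,x,u)|&\le K_n(1+|x|)
\end{align*}
for all $s,x,y$ and all $u\in U(n)$. For $\alpha\in\mathscr A$ the equation
\begin{equation}\label{sde}
X_s=x+\int_t^{s\vee t}b(u,X_u,\alpha_u)\,du+\int_t^{s\vee t}\sigma(u,X_u,\alpha_u)\,dW_u,\quad 0\le s\le T,
\end{equation}
has a pathwise unique continuous adapted solution $X^{t,x,\alpha}$, and $\mathsf E\|X^{t,x,\alpha}\|^2<\infty$ (\cite{Kry80}, Section II.5). Given an open set $G\subset\mathbb R^d$, define
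\begin{gather*}
\tau^{t,x,\alpha}=T\wedge\inf\{s\ge t:X^{t,x,\alpha}_s\notin G\},\\
J(t,x,\alpha)=\mathsf E\int_t^{\tau^{t,x,\alpha}}f(s,X^{t,x,\alpha}_s,\alpha_s)\,ds,\qquad
v(t,x)=\sup_{\alpha\in\mathscr A^t}J(t,x,\alpha).
\end{gather*}
Both $J$ and $v$ may take the value $+\infty$.

\begin{theorem}[Rokhlin \cite{Rok13}]\label{thm}
Under the above assumptions $v$ is lower semicontinuous on $[0,T]\times\mathbb R^d$, and at every point $(t,x)$
\begin{align*}
v(t,x)&=\sup_{\alpha\in\mathscr A^t}\inf_{\theta}\,
\mathsf E\left[\int_t^\theta f(s,X_s^{t,x,\alpha},\alpha_s)\,ds+v(\theta,X_\theta^{t,x,\alpha})\right]\\
&=\sup_{\alpha\in\mathscr A^t}\sup_{\theta}\,
\mathsf E\left[\int_t^\theta f(s,X_s^{t,x,\alpha},\alpha_s)\,ds+v(\theta,X_\theta^{t,x,\alpha})\right],
\end{align*}
where $\theta$ ranges over the $\mathbb F^t$-stopping times with $t\le\theta\le\tau^{t,x,\alpha}$.
\end{theorem}

Related exit time results assume bounded data that are continuous in the control \cite{DonKry07}, nondegenerate noise \cite{EsfChaLyg12}, or continuity of $J$ in $x$ uniformly over controls \cite{DeAMil21}. A general approach through analytic sets and measurable selection is developed in \cite{ElKTan13}.

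The proof in \cite{Rok13} follows Bouchard and Touzi \cite{BouTou11}. It has three parts: semicontinuity of $J$, conditioning at a stopping time, and concatenation of controls. We keep this plan and simplify each part.

The main change is in the concatenation. In \cite{Rok13}, as in \cite{BouTou11} and \cite{BouNut12}, one fixes a test function below $v$, chooses an $\varepsilon$-optimal control at every point, and covers the state space by half-open cylinders. A countable subcover comes from the Lindel\"of property of a product with the upper limit topology. To reach Theorem \ref{thm}, one then approximates $v$ by test functions. We replace all of this by the exact formula \eqref{count}, whose proof takes one paragraph. Infinite values of $v$ need no separate treatment. Only finitely many controls are joined at a time, so the result stays in one $U(n)$.

For the semicontinuity, one $L^2$ estimate and a subsequence replace the continuous stochastic flow that is constructed in \cite{Rok13} from Kolmogorov's criterion. The conditioning property is quoted in \cite{Rok13} from \cite{BayHua10}. Claisse, Talay and Tan \cite{ClaTalTan16} prove it in full for Polish $U$, using predictable versions of stopping times, regular conditional probabilities and uniqueness in law. We prove it directly without these tools.

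Section 2 treats semicontinuity and conditioning, and Section 3 completes the proof. The sources of individual ideas are given where they are used. Numbered statements of \cite{BouNut12}, \cite{ClaTalTan16} and \cite{Rok13} refer to the arXiv versions.

\section{Auxiliary results}

The first statement is Lemma 4 of \cite{Rok13}, from which we also take the use of Fatou's lemma.

\begin{lemma}\label{lsc}
For each $\alpha\in\mathscr A$ the function $J(\cdot,\cdot,\alpha)$ is lower semicontinuous.
\end{lemma}

\begin{proof}
Let $\alpha$ take values in $U(n)$ and let $(t_k,x_k)\to(t,x)$. Write $X^k,\tau_k$ and $X,\tau$ for the corresponding solutions and exit times. Regard the integrals in \eqref{sde} as integrals over $[0,s]$. The integrands for $X^k$ and for $X$ then differ at time $u$ by at most
$$K_n|X^k_u-X_u|+K_n(1+\|X\|)\,|I_{(t_k,T]}(u)-I_{(t,T]}(u)|.$$
The inequalities of Doob and Gronwall give
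$$\mathsf E\|X^k-X\|^2\le L\,(|x_k-x|^2+|t_k-t|)$$
with $L$ independent of $k$. Pass to a subsequence along which $J(t_k,x_k,\alpha)$ tends to its lower limit and $\|X^k-X\|\to0$ a.s.

If $t<s<\tau$, then $\{X_u:u\le s\}$ is a compact subset of the open set $G$. Hence $t_k<s\le\tau_k$ for all large $k$. Since $f$ is nonnegative and lower semicontinuous in the state, almost surely
$$\liminf_{k\to\infty}I_{(t_k,\tau_k]}(s)f(s,X^k_s,\alpha_s)\ge I_{(t,\tau)}(s)f(s,X_s,\alpha_s),\quad 0\le s\le T.$$
Now apply Fatou's lemma on $[0,T]\times\Omega$.
\end{proof}

Two paths are joined at time $r$ by the rule
$$(\omega\otimes_r\eta)(u)=\omega(u\wedge r)+\eta(u\vee r)-\eta(r),$$
which is continuous in $(r,\omega,\eta)$. Once an $\mathbb F$-stopping time $\theta\le T$ is fixed, the \emph{shift} of a random variable or process $\xi$ by $\omega$ is
$$\xi^\omega(\eta)=\xi(\omega\otimes_{\theta(\omega)}\eta).$$
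In statements about $\xi^\omega$, the symbols $\mathsf E$ and ``a.s.'' refer to $\eta$.

A random element or jointly measurable process with values in a separable metric space has a Borel version. Indeed, it is measurable with respect to $\mathscr G$, respectively $\mathscr B([0,T])\otimes\mathscr G$, for some countably generated $\mathscr G\subset\mathscr F_T$. The generators agree with Borel sets outside one Borel null set, and on that set we redefine the element or process to be constant.

The next lemma is a convenient form of the strong Markov property.

\begin{lemma}\label{markov}
\begin{itemize}
\item[(i)] For every random variable $\xi\ge0$ we have $\mathsf E\xi=\int_\Omega\mathsf E\xi^\omega\,d\mathsf P(\omega)$. In particular, an almost sure relation remains almost sure after the shift, for a.e.\ $\omega$.
\item[(ii)] If $\zeta$ is $\mathscr F_\theta$-measurable with values in a separable metric space, then $\zeta^\omega=\zeta(\omega)$ a.s., for a.e.\ $\omega$.
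\end{itemize}
\end{lemma}

\begin{proof}
Continue $W$ beyond $T$ by an independent Brownian motion. Then $B=W_{\theta+\cdot}-W_\theta$ is a Brownian motion independent of $\mathscr F_\theta$ (\cite{KarShr91}, Theorem 2.6.16). As $W_u=W_{u\wedge\theta}+B_{(u-\theta)^+}$, Fubini's theorem gives
$$\mathsf E\Phi(\zeta,W)=\int_\Omega\mathsf E\Phi(\zeta(\omega),W^\omega)\,d\mathsf P(\omega)$$
for Borel $\Phi\ge0$. This proves (i) for Borel $\xi$, including indicators of Borel null sets, and hence for all $\xi$. For (ii) take $\Phi(z,w)=I_{\{z\ne\tilde\zeta(w)\}}$, where $\tilde\zeta$ is a Borel version of $\zeta$.
\end{proof}

Call two processes \emph{equivalent} if, almost surely, they agree at almost all times. The solution $X^{r,y,\alpha}$ and the reward $J(r,y,\alpha)$ depend only on the equivalence class of $\alpha$ on $(r,T]$. We may therefore use these symbols for any process equivalent to a control.

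Call a process $a$ \emph{raw} if it is Borel on $[0,T]\times\Omega$ and $a_s(\omega)=a_s(\omega(\cdot\wedge s))$ for all $s,\omega$. Raw processes are progressively measurable, and their shifts are raw. Let $\mathscr R^r$ be the set of raw controls that depend on the path only through its increments after time $r$. Then $\mathscr R^r\subset\mathscr A^r$, and the definition of the shift shows that for every $\omega$
\begin{equation}\label{shift}
\begin{aligned}
&a^\omega\in\mathscr R^{\theta(\omega)}&&\text{if $a$ is a raw control},\\
&a^\omega=a&&\text{if $a\in\mathscr R^r$ and $\theta(\omega)\le r$}.
\end{aligned}
\end{equation}

The following fact is standard for Polish spaces. We include a proof because we need it for the arbitrary sets $U(n)$.

\begin{lemma}\label{raw}
An $\mathbb F$-progressively measurable process $\alpha$ with values in a separable metric space is equivalent to a raw process with values in the same space.
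\end{lemma}

\begin{proof}
We may take $\alpha$ Borel. For each $s$, Lemma \ref{markov}(ii) with $\theta\equiv s$ gives $\alpha_s(\omega\otimes_s\eta)=\alpha_s(\omega)$ for a.e.\ $(\omega,\eta)$. By Fubini's theorem there is one path $\eta$ for which this holds for a.e.\ $(s,\omega)$. For this $\eta$ the process $(s,\omega)\mapsto\alpha_s(\omega\otimes_s\eta)$ is raw.
\end{proof}

The last lemma is the pseudo-Markov property; see \cite{FleSou89} (Lemma 1.11) and \cite{ClaTalTan16} (Theorem 2.2). As in \cite{ClaTalTan16} (Lemma 4.1), we approximate the integrand by step processes. This turns \eqref{sde} into an almost sure relation between paths, to which Lemma \ref{markov}(i) applies.

A \emph{step process} is a finite sum $\sum_ih_iI_{(s_i,s_{i+1}]}$, where the $s_i$ are nonrandom and $h_i$ is a bounded Borel function of $W_{\cdot\wedge s_i}$. Its shifts are step processes, and its It\^o integral is a finite sum defined path by path. We use two textbook facts (\cite{KarShr91}, Propositions 3.2.6 and 3.2.26). First, step processes are dense among the progressively measurable elements of $L^2(ds\otimes\mathsf P)$. Second, if $H^k,H$ are progressively measurable with square integrable paths and $\int_0^T|H^k_u-H_u|^2du\to0$ a.s., then $\int_0^\cdot H^kdW\to\int_0^\cdot H\,dW$ uniformly in probability.

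\begin{lemma}\label{restart}
Let $\alpha\in\mathscr A$, $X=X^{t,x,\alpha}$, $\tau=\tau^{t,x,\alpha}$, and let $\theta$ be an $\mathbb F$-stopping time with values in $[t,T]$ such that $\theta\le\tau$ a.s. Then, for a.e.\ $\omega$, the process $\alpha^\omega$ is equivalent to an element of $\mathscr R^{\theta(\omega)}$, and
\begin{equation}\label{split}
J(t,x,\alpha)=\mathsf E\int_t^\theta f(s,X_s,\alpha_s)\,ds+\int_\Omega J(\theta(\omega),X_\theta(\omega),\alpha^\omega)\,d\mathsf P(\omega).
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{markov}(i), equivalent processes have equivalent shifts for a.e.\ $\omega$. By Lemma \ref{raw} we may thus assume that $\alpha$ is raw, and the first assertion follows from \eqref{shift}. In the same way, for a.e.\ $\omega$ the continuous process $X^\omega$ is equivalent to a raw process, and is therefore adapted.

Choose step processes $H^k\to\sigma(\cdot,X,\alpha)$ in $L^2(ds\otimes\mathsf P)$. Along a subsequence we have, almost surely,
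\begin{gather*}
\int_0^T|H^k_u-\sigma(u,X_u,\alpha_u)|^2\,du\to0,\\
X_s=X_r+\int_r^sb(u,X_u,\alpha_u)\,du+\lim_{k\to\infty}\int_r^sH^k_u\,dW_u\quad\text{for all } t\le r\le s\le T.
\end{gather*}
By Lemma \ref{markov}, for a.e.\ $\omega$ the same relations hold a.s.\ for $X^\omega$, $\alpha^\omega$, $(H^k)^\omega$, $W^\omega$, and moreover
$$\theta^\omega=\theta(\omega)\le\tau^\omega,\qquad X^\omega_{\theta(\omega)}=X_\theta(\omega)\quad\text{a.s.}$$
Fix such an $\omega$ and put $r=\theta(\omega)$, $y=X_\theta(\omega)$. After time $r$ the processes $W^\omega$ and $W$ have the same increments. The continuity of the It\^o integral therefore identifies the limit above, and we obtain
$$X^\omega_s=y+\int_r^sb(u,X^\omega_u,\alpha^\omega_u)\,du+\int_r^s\sigma(u,X^\omega_u,\alpha^\omega_u)\,dW_u,\quad r\le s\le T.$$
By pathwise uniqueness, $X^\omega=X^{r,y,\alpha^\omega}$ on $[r,T]$ a.s. Since $\tau^\omega\ge r$, also $\tau^\omega=\tau^{r,y,\alpha^\omega}$ a.s. Hence $\xi=\int_\theta^\tau f(s,X_s,\alpha_s)\,ds$ satisfies $\mathsf E\xi^\omega=J(r,y,\alpha^\omega)$. Lemma \ref{markov}(i) now gives \eqref{split}, including the measurability of its last integrand.
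\end{proof}

\section{Proof of Theorem 1}

Let $\alpha\in\mathscr A$, $X=X^{t,x,\alpha}$, and let $\theta$ be an $\mathbb F$-stopping time with $t\le\theta\le\tau^{t,x,\alpha}$. We show that $v$ is lower semicontinuous and that
\begin{equation}\label{both}
J(t,x,\alpha)\le\mathsf E\left[\int_t^\theta f(s,X_s,\alpha_s)\,ds+v(\theta,X_\theta)\right]\le v(t,x).
\end{equation}
The two equalities of the theorem follow by taking the infimum or supremum over the $\mathbb F^t$-stopping times $\theta$, and then the supremum over $\alpha\in\mathscr A^t$.

\medskip
\emph{Step 1. Semicontinuity and the left inequality.} We argue as in \cite{BouTou11} (Remark 5.2) and \cite{Rok13}. Lemma \ref{restart} with the constant stopping time $t$ shows that $J(t,x,\alpha)\le\sup_{a\in\mathscr R^t}J(t,x,a)$ for every control $\alpha$. Since $\mathscr R^t\subset\mathscr A^t\subset\mathscr A$, at every point we have
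\begin{equation}\label{value}
v(t,x)=\sup_{a\in\mathscr R^t}J(t,x,a)=\sup_{a\in\mathscr A}J(t,x,a).
\end{equation}
The last expression is lower semicontinuous by Lemma \ref{lsc}. In particular $v$ is Borel. Bounding $J$ by $v$ in the last term of \eqref{split} gives the left inequality in \eqref{both}.

\medskip
\emph{Step 2. One sequence of controls suffices.} We claim that there are times $r_k\in[0,T]$ and controls $a^k\in\mathscr R^{r_k}$, $k\ge1$, such that everywhere on $[0,T]\times\mathbb R^d$
\begin{equation}\label{count}
v=\sup_{k\ge1}g_k,\qquad\text{where}\quad
g_k(s,y)=\begin{cases}J(s,y,a^k),&s\le r_k,\\0,&s>r_k.\end{cases}
\end{equation}
This is a one-sided version of the classical fact that a supremum of lower semicontinuous functions on a second countable space is the supremum of a countable subfamily.

Let $O$ run through a countable base of the usual topology of $[0,T]\times\mathbb R^d$, and let $c$ run through the rationals. Put
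$$S(O,c)=\{r\in[0,T]:\ J(\cdot,\cdot,a)>c\text{ on }O\text{ for some }a\in\mathscr R^r\}.$$
From each nonempty $S(O,c)$ select its maximum or, if there is none, a sequence increasing to its supremum. For each selected $r$ fix one control $a$ as in the definition of $S(O,c)$. List all the resulting pairs as $(r_k,a^k)$, $k\ge1$, allowing repetitions. By \eqref{value}, $g_k\le v$. Conversely, let $c<v(s,y)$ be rational. By \eqref{value}, $J(s,y,a)>c$ for some $a\in\mathscr R^s$. Lemma \ref{lsc} then gives $s\in S(O,c)$ for some $O\ni(s,y)$. One of the pairs selected for $(O,c)$ has $r_k\ge s$, and for this pair $g_k(s,y)>c$. This proves \eqref{count}.

\medskip
\emph{Step 3. The right inequality.} At time $\theta$ we switch to the best of $a^1,\dots,a^m$. This is the usual way to show that conditional rewards are directed upwards (see \cite{ElK81}). Finite concatenations followed by a monotone limit also appear in \cite{BouNut12} (proof of Theorem 2.4).

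Let $\kappa$ be the least $k\le m$ that maximizes $g_k(\theta,X_\theta)$, and put
$$\beta_s=\alpha_s\quad\text{for }s\le\theta,\qquad\beta_s=a^\kappa_s\quad\text{for }s>\theta.$$
Since $\kappa$ is $\mathscr F_\theta$-measurable and takes finitely many values, $\beta\in\mathscr A$. Gronwall's inequality for the stopped processes shows that $X^{t,x,\beta}=X$ on $[0,\theta]$ a.s. In particular, $\theta\le\tau^{t,x,\beta}$ a.s.

Apply Lemma \ref{markov}(ii) to $(\theta,\kappa)$. For a.e.\ $\omega$, with $k=\kappa(\omega)$, it gives $\beta^\omega=(a^k)^\omega$ on $(\theta(\omega),T]$ a.s. It follows that
$$J(\theta(\omega),X_\theta(\omega),\beta^\omega)\ge g_k(\theta(\omega),X_\theta(\omega)).$$
Indeed, if $\theta(\omega)\le r_k$, then $(a^k)^\omega=a^k$ by \eqref{shift} and the two sides are equal. Otherwise the right side is zero. By \eqref{value} and Lemma \ref{restart} applied to $\beta$,
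$$v(t,x)\ge J(t,x,\beta)\ge\mathsf E\left[\int_t^\theta f(s,X_s,\alpha_s)\,ds+\max_{k\le m}g_k(\theta,X_\theta)\right].$$
As $m\to\infty$, the maximum increases to $v(\theta,X_\theta)$ by \eqref{count}. Monotone convergence gives the right inequality in \eqref{both}, and Theorem \ref{thm} is proved. \qed

\end{document}
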